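# THE LIMITS OF SMALL-CORRELATION ROBUSTNESS IN MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

Location is estimated in a moving average of fixed finite order, with small known coefficients and symmetric ε-contaminated normal innovations. The minimax asymptotic variance among equivariant estimators having an influence curve is expanded, with explicit constants, under a $p$th moment bound which Huber's least favorable distribution satisfies strictly. Except for a discrete set of values of ε, its excess over the information bound has the order of the square of the largest coefficient plus the $p$th power of the $\nu$th largest, where $\nu$ depends only on ε. In Portnoy's three-term model with coefficient $a$, the excess has order $a^2$ for every $p>0$ if $\varepsilon<\varepsilon^*\approx.091$, and order $|a|^{\min(p,2)}$ if $\varepsilon>\varepsilon^*$. Without a moment bound, the excess in that model does not tend to zero for any ε.

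## 1. Introduction and the minimax variance

Portnoy [9] showed that, in a moving average with small coefficient $a$, a slightly redescending M-estimator comes within $O(a^2)$ of the smallest possible maximal variance. His theorem assumes a smooth density and a bounded second moment. This paper finds the best possible remainder, and shows how it changes when those assumptions are relaxed.

Let $Y_1,\dots,Y_n$ be i.i.d. with distribution $G$, read indices modulo $n$, and observe

$$X_i=\theta+Y_i+\sum_j\rho_jY_{i+j}.\tag{1.1}$$

Here $j$ ranges over $0<|j|\le q$, with $q$ fixed. Put $\rho=\max|\rho_j|>0$ and $d=1+\sum\rho_j$. The *three-term model* of [9] has $q=1$ and $\rho_1=\rho_{-1}=a$.

Fix $0<\varepsilon<1$. Let $\mathscr F$ consist of the distributions $(1-\varepsilon)\Phi+\varepsilon H$ with $H$ symmetric, and let $\mathscr F_{p,c}$ be the subclass with $E|Y|^p\le c$.

A sequence of translation equivariant estimators *has an influence curve at* $G$ if

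$$n^{1/2}(\hat\theta_n-\theta)=n^{-1/2}\sum_i\psi(X_i-\theta)+o_P(1)\tag{1.2}$$

for some $\psi$ such that $\psi(X_i-\theta)$ has mean zero and finite variance. This is the framework of Section 2 of [9]. Since $\psi$ may depend on $G$ and the $\rho_j$ in any way, it allows adaptive estimators as well as the usual M-, L- and R-estimators. For a class $\mathscr G$, let $V(\mathscr G)$ be the infimum of the maximal asymptotic variance over $\mathscr G$, taken over all estimators with an influence curve at every $G\in\mathscr G$.

Huber's [3] least favorable distribution $G_0\in\mathscr F$ has a density $g_0$ equal to $(1-\varepsilon)\phi$ on $[-k,k]$, with

$$-g_0'(y)/g_0(y)=\ell(y)=\max(-k,\min(y,k)),\qquad 2\Phi(k)-1+2\phi(k)/k=(1-\varepsilon)^{-1}.$$

Write $E_0$ for expectation under $G_0$, $I=E_0\ell^2=E_0\ell'$, and $\mu_p=E_0|Y|^p$. The information bound of [9] is $d^2/I$. It is attained by inverting the moving average first, an operation which uses the time order of the sample. Thus $V-d^2/I$ is the cost of restriction (1.2).

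Define

$$v(u)=\operatorname{Var}_0\{\ell(Y+u)-\ell(Y)\},\qquad \Lambda(y)=\sum_jv(\rho_jy),$$

$$K=I(1-I)\mu_2\sum_j\rho_j^2,\qquad L=\sup_{y>0}\frac{(\Lambda(y)-k^2)_+}{y^p},\qquad \Gamma=K+(c-\mu_p)L.$$

Let $\nu=\lceil k^2/I\rceil$, and let $\rho_{(\nu)}$ be the $\nu$th largest of the $|\rho_j|$, or zero if $\nu>2q$. Put $\omega=\rho^2+\rho_{(\nu)}^p$.

**THEOREM 1.1.** *Fix $\varepsilon$, $q$, $p>0$ and $c>\mu_p$. As $\rho\to0$,*

$$V(\mathscr F_{p,c})=\frac{d^2}{I}+\frac{\Gamma}{I^2}+o(\omega).\tag{1.3}$$

*Always $\Gamma=O(\omega)$. If $k^2/I$ is not an integer, $\Gamma$ has the exact order $\omega$.*

**THEOREM 1.2.** *In the three-term model, for every $0<\varepsilon<1$,*

$$\liminf_{a\to0,\ a\ne0}V(\mathscr F)>1/I.$$

The formula for $L$ compares two uses of contamination. Moving mass $\delta$ from Huber's tails to a distant point $y$ raises the Fisher information by about $k^2\delta$. But the outlier displaces its neighbors, and this costs the statistician $\delta\Lambda(y)$. Each neighbor contributes at most $I$ to $\Lambda$, so the move pays only if more than $k^2/I$ neighbors are displaced.

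For standard normal $Z$,

$$k^2/I=1+k^2E\{1-(Z/k)^2\mid |Z|<k\}.$$

This increases from 1 to $\infty$ as ε decreases. It equals 2, 3 and 4 at approximately $\varepsilon=.091$, $.027$ and $.010$. Call the first of these values $\varepsilon^*$. Theorem 1.1 then has the following consequences.

(1) In the three-term model, if $\varepsilon<\varepsilon^*$ or $p>2$,

$$V(\mathscr F_{p,c})=\frac{(1+2a)^2}{I}+\frac{2(1-I)\mu_2}{I}a^2+o(a^2).$$

So the order of Portnoy's remainder cannot be improved within (1.2). Below $\varepsilon^*$ it can be achieved with a moment of any positive order and no smoothness.

(2) If $\varepsilon>\varepsilon^*$ and $p\le2$, this formula acquires the positive term

$$I^{-2}(c-\mu_p)\,|a|^p\sup_{u>0}u^{-p}(2v(u)-k^2)_+,$$

and its error becomes $o(|a|^p)$. The second moment is then the lowest which gives a quadratic remainder. For $p<1$ the new term dominates even the first order term $4a/I$.

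(3) Suppose $\rho_j=a^j$ for $1\le j\le q$ and $\rho_j=0$ otherwise. If $q\ge\nu$ and $k^2/I$ is not an integer, the excess has exact order $|a|^{\min(2,\nu p)}$. The exponent is a step function of ε.

The closest earlier work is Portnoy [10]. It extends the first order theory to longer moving averages, and shows that M-estimators are not second order optimal unless they adapt to the dependence. The presence of a second order obstruction is therefore due to him. Gastwirth and Rubin [1] studied particular estimators under dependence, and Lee and Martin [5] compared M-estimators based on observations with those based on innovations. Poor and Thomas [8] characterized the best $\psi$ for a known $m$-dependent law by an integral equation, and Poor [7] carried the first order minimax theory over to detection. To my knowledge, the expansion (1.3), the thresholds in ε and Theorem 1.2 are new. The tools are Huber's variational form of Fisher information, Hoeffding's decomposition [2] and the familiar one-step construction.

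Section 2 decomposes the asymptotic variance. Sections 3 and 4 prove the lower and upper bounds in (1.3), and Section 5 proves Theorem 1.2. The appendix verifies (1.2) for the estimator of Section 4.

## 2. The basic decomposition of the asymptotic variance

Take $\theta=0$ from now on. The letter $C$ denotes constants depending only on $\varepsilon,p,c,q$. Put $m(u)=E_0\ell(Y+u)$, and fix an integer $N>2/p$.

**LEMMA 2.1.** (i) *The function $v$ is even and continuous, $v(u)\le\min(u^2,I)$, $v(\pm\infty)=I$, and $v(u)\sim I(1-I)u^2$ as $u\to0$.*

(ii) *Define $L_\gamma$ like $L$, with $k^2-\gamma$ in place of $k^2$. For all sufficiently small $\gamma\ge0$, the inequality $\Lambda(y)>k^2-\gamma$ implies $\rho_{(\nu)}|y|\ge1/C$. Consequently*

$$L\le C\rho_{(\nu)}^p,\qquad L_\gamma\le L+C\gamma\rho_{(\nu)}^p.$$

*If $k^2/I$ is not an integer, then $L\ge\rho_{(\nu)}^p/C$.*

PROOF. For $u\ge0$, the function $D(y)=\ell(y+u)-\ell(y)$ is 1-Lipschitz, takes values in $[0,\min(u,2k)]$, and has $D(0)=\min(u,k)$. Hence $|D(y)-D(0)|\le|\ell(y)|$, and $v(u)\le\min(u^2,I)$. The rest of (i) follows from symmetry and dominated convergence.

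For (ii), use $\Lambda(y)\le(\nu-1)I+2q\rho_{(\nu)}^2y^2$ and $(\nu-1)I<k^2$. If $\nu I>k^2$ and $\rho_{(\nu)}>0$, take $y=u/\rho_{(\nu)}$ with $u$ a large constant. ∎

This proves the assertions about the order of $\Gamma$.

Now consider (1.1) on a circle of only $r=4q+1$ sites. Write

$$U_j=\rho_jY_j,\qquad W=\sum_jU_j,\qquad Z_j=X_0-U_j,\qquad \Psi=\sum_{i\bmod r}\psi(X_i).$$

If $\psi(X_0)$ is centered and square integrable, the asymptotic variance of the sum in (1.2) is $\sigma^2(\psi)=E\Psi^2/r$. Put

$$h(y)=E(\Psi\mid Y_0=y)=E\psi(y+W)+\sum_jE\psi(Z_j+\rho_jy).\tag{2.1}$$

Projection onto additive functions of the $Y_i$ gives

$$\sigma^2(\psi)=Eh^2(Y)+R,\qquad R=r^{-1}\min_fE\Big(\Psi-\sum_if(Y_i)\Big)^2.\tag{2.2}$$

Let $J_G(f)=E_G(2f'-f^2)$. When $\psi$ has a bounded continuous derivative, define

$$Q(\psi,G)=2dE\psi'(X_0)-\sigma^2(\psi)=J_G(h)-R.\tag{2.3}$$

Call $G$ *regular* if it has a positive density $g$ with $\log g$ Lipschitz. For regular $G$, extend (2.3) to all centered square integrable $\psi$ by $Q=-2\int hg'-\sigma^2(\psi)$.

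**LEMMA 2.2.** *Suppose $d\ne0$. If an estimator has an influence curve and asymptotic variance $\sigma^2$ at a regular $G$, then some multiple $\psi$ of that curve satisfies $Q(\psi,G)=d^2/\sigma^2$.*

PROOF. Add $n^{-1/2}$ to every $Y_i$. By equivariance, the left side of (1.2) shifts by $d$. The location family of $G$ is locally asymptotically normal with score $-g'/g$. The central limit theorem for $2q$-dependent variables and Le Cam's third lemma ([11], Chapters 6 and 7) show that the shift is also $-\int hg'$, with $h$ formed from the influence curve. Hence $\sigma^2>0$, and $t$ times the curve has $Q=2td-t^2\sigma^2$. Take $t=d/\sigma^2$. ∎

## 3. The lower bound

The following fact will be used repeatedly. If $|b'|\le kb$, then

$$e^{-k|w|}\le b(x-w)/b(x)\le e^{k|w|}.\tag{3.1}$$

Call a random variable *small* if it is a combination of at most $2q$ independent $G_0$ variables, with coefficients bounded by $\rho$. Adding an independent small variable multiplies a density satisfying (3.1) by $1+O(\rho)$, uniformly.

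We begin with the loss at Huber's distribution.

**LEMMA 3.1.** *Let $G=G_0$ and $\rho\to0$. Let $\psi\in L^2(G_0)$ vary with the coefficients, not necessarily centered, and put $\Xi_0=\Psi-\sum\ell(Y_i)$. If $E_0\Xi_0^2\to0$, then $\psi\to\ell$ in $L^2(G_0)$ and*

$$r^{-1}E_0\Xi_0^2\ge K-o(\rho^2).$$

PROOF. Put $e=\psi-\ell$. The hypothesis implies $E_0(\sum e(X_i))^2\to0$. The density of $(X_i)$ relative to $G_0^r$ is $\exp\{O(\rho(1+\sum|x_i|))\}$, which tends to 1 in $L^2(G_0^r)$. Using Schwarz's inequality for $i\ne l$ and (3.1) for $i=l$,

$$E_0e(X_i)e(X_l)=E_0e(Y_i)e(Y_l)+o(1)E_0e^2(Y).$$

Thus $E_0(\sum e(X_i))^2\ge(r-o(1))E_0e^2(Y)$, which gives the first assertion.

Fix an even function $\alpha$, bounded with two bounded derivatives, with $E_0\alpha=0$. Set

$$\zeta=\sum_i\sum_j\rho_j\alpha(Y_i)Y_{i+j}.$$

Since also $E_0Y\alpha(Y)=0$, the summands are orthogonal to one another and to all additive functions. In particular $E_0\zeta^2=r\mu_2E_0\alpha^2\sum\rho_j^2$.

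Write $\zeta_x$ for $\zeta$ with $Y_0$ replaced by $x$. Then $E_0\zeta_x=0$ and $E_0W\zeta_x=\mu_2\alpha(x)\sum\rho_j^2$. Taylor's formula and (3.1) give

$$\begin{aligned}r^{-1}E_0\Xi_0\zeta&=\int\psi(x)E_0\{g_0(x-W)\zeta_{x-W}\}\,dx\\&=-\mu_2\sum\rho_j^2\int\psi\,(\alpha g_0)'+O(\rho^3)=\mu_2\sum\rho_j^2\,\{E_0\ell'\alpha+o(1)\}.\end{aligned}$$

Apply Schwarz's inequality. The supremum of $(E_0\ell'\alpha)^2/E_0\alpha^2$ is $\operatorname{Var}_0\ell'=I(1-I)$, and the result follows. ∎

To make room for distant outliers, remove mass $\delta$ from Huber's contamination:

$$g^\delta=g_0-(\delta/\varepsilon)\{g_0-(1-\varepsilon)\phi\}.$$

For small $\delta$ we have $g^\delta\ge(1-\varepsilon)\phi$ and $(1-\delta/\varepsilon)g_0\le g^\delta\le g_0$. The score $\ell^\delta=-(\log g^\delta)'$ equals $\ell+O(\delta)$ uniformly. The removed mass lies in $|y|>k$, so

$$\int(\ell^\delta)^2g^\delta=\int(2\ell'-\ell^2)g^\delta+\int(\ell^\delta-\ell)^2g^\delta=I+k^2\delta+O(\delta^2).\tag{3.2}$$

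**THEOREM 3.2.** *Under the assumptions of Theorem 1.1, let $0<\gamma<1$. For all sufficiently small $\rho$ there is a regular $G\in\mathscr F_{p,c}$ with*

$$\sup_\psi Q(\psi,G)\le I-\Gamma+C\gamma\omega.$$

With Lemma 2.2, this gives the lower bound in (1.3).

PROOF. It suffices to prove the assertion along a subsequence of any sequence of coefficients with $\rho\to0$. If $L\le\gamma\rho^2$, take $G=G_0$. Then $Q=I-r^{-1}E_0\Xi_0^2$, and Lemma 3.1 suffices. So suppose $L>\gamma\rho^2$. Constants implicit in $O(\cdot)$ may now depend on $\gamma$.

*The distribution.* Let $y$ attain the supremum defining $L$, and put $\delta=(1-\gamma)(c-\mu_p)y^{-p}$. By Lemma 2.1 and the bound $L\le2qIy^{-p}$,

$$y\to\infty,\qquad \delta\le C\omega,\qquad \rho^2=O(\delta),\qquad \rho^Ny\to0.$$

Assume that $\rho_jy\to u_j\in[-\infty,\infty]$ for each $j$. Choose $\eta\to0$ so slowly that $\eta y\to\infty$, and that $\eta|\rho_j|y\to\infty$ whenever $u_j$ is infinite. Let $Z$ be uniform on $[y,(1+\eta)y]$. Let $b_t$ be the density of $tZ$ plus an independent $G_0$ variable. Each $b_t$ satisfies (3.1).

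Let $t$ run through the finite list of products $\pm\rho_{j_1}\cdots\rho_{j_i}$, $0\le i\le N$. Put $\delta_{\pm1}=\delta/2$, and $\delta_t=\gamma\delta$ for the other entries. With $\delta^*=\sum\delta_t$, define

$$g=g^{\delta^*}+\sum_t\delta_tb_t.$$

The components $b_{\pm1}$ are the outliers. The others serve to keep $\psi$ under control where the neighbors of an outlier fall. This distribution is regular and belongs to $\mathscr F$. Its $p$th moment is at most $\mu_p+(1-\gamma)(c-\mu_p)+o(1)$, so it eventually belongs to $\mathscr F_{p,c}$.

*Separation of the two losses.* Label each $Y_i$ by the component from which it was drawn, and let $\ell_i^*$ be the score of that component at $Y_i$. These scores are uniformly bounded, and $E(\ell_i^*\mid Y_i)=-g'(Y_i)/g(Y_i)$. Hence

$$Q=E\ell_0^{*2}-r^{-1}E\Xi^2,\qquad \Xi=\Psi-\sum\ell_i^*.\tag{3.3}$$

The Fisher information of $b_{\pm1}$ is at most $k\int|b_1'|\le2k/(\eta y)\to0$. By (3.2),

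$$E\ell_0^{*2}\le I+k^2\delta+C\gamma\delta+o(\delta).\tag{3.4}$$

Since $\Gamma=O(\delta)$, we need only consider sequences $\psi$ with $E\Xi^2=O(\delta)$.

Let $E^t$ denote expectation when $Y_0$ has label $t$ and density $b_t$, while the other sites have density $g_0$ and carry the label of $g^{\delta^*}$. Retaining only configurations with at most one label from the list,

$$r^{-1}E\Xi^2\ge(1-o(1))\Big\{r^{-1}E_0(\Xi_0+O(\delta))^2+\sum_t\delta_tE^t\Xi^2\Big\}.\tag{3.5}$$

Thus Lemma 3.1 applies, and the first term in braces is at least $K-o(\delta)$. Also $E^t\Psi^2=O(1)$ for every $t$ in the list.

*Control of $\psi$.* We claim that

$$\int\psi^2b_t=O(1)\quad\text{for every }t\text{ in the list}.\tag{3.6}$$

For products of length $N$, this follows from $b_t\le2g_0$. Proceed by downward induction on the length. Under $E^t$, up to uniform factors $1+O(\rho)$, the variable $X_0$ has density $b_t$, each $X_{-j}$ has density $b_{\rho_jt}$, and the remaining $X_i$ have density $g_0$. So every term of $\Psi$ other than $\psi(X_0)$ is bounded in $L^2$. Since $\Psi$ is also bounded in $L^2$, (3.6) follows.

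*The loss at the neighbors.* Let $\alpha_j$ be $\ell(\cdot+u_j)-\ell$, centered under $G_0$. For infinite $u_j$ this means $\alpha_j=-\ell$. Thus $E_0\alpha_j^2=v(u_j)$. We show that

$$E^1\{\Xi\,\alpha_j(Y_{-j})\}\to v(u_j).\tag{3.7}$$

The scores contribute $-E_0\ell\alpha_j+o(1)$.

For $i\ne-j$, write $X_i=X'+W'$, where $W'$ is small, and $X'$ is independent of $(W',Y_{-j})$ with density $b$ equal to $g_0$ or some $b_t$. By (3.1) and (3.6),

$$E^1\psi(X_i)\alpha_j(Y_{-j})=\int\psi(x)E[\{b(x-W')-b(x)\}\alpha_j(Y_{-j})]\,dx=O(\rho).$$

For $i=-j$, put $f_j(x)=E(\alpha_jg_0)(x-\rho_jZ)$. Since $|f_j|+|f_j'|\le Cb_{\rho_j}$, the contribution is $\int\psi f_j+O(\rho)$. If $u_j$ is finite, then $f_j=O(g_0)$, and the integral tends to $E_0\ell(Y+u_j)\alpha_j(Y)$. If $u_j$ is infinite, note that $\alpha_jg_0$ has an integrable primitive, so that $\int|f_j|\le C/(\eta|\rho_j|y)\to0$. Then

$$\Big(\int\psi f_j\Big)^2\le C\int\psi^2b_{\rho_j}\int|f_j|\to0.$$

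In both cases (3.7) follows.

The variables $\alpha_j(Y_{-j})$ are orthogonal, so $E^1\Xi^2\ge\Lambda(y)-o(1)$. The same argument applies to $E^{-1}$. Combining (3.3)–(3.5),

$$Q\le I-K-\delta\{\Lambda(y)-k^2\}+C\gamma\delta+o(\delta).$$

Finally, $\delta\{\Lambda(y)-k^2\}=(1-\gamma)(c-\mu_p)L$. ∎

REMARK. These densities are twice continuously differentiable off $\pm k$, and $\sup g$ and $\int|g''|$ are uniformly bounded. Hence (1.3) is unchanged if the smoothness restrictions of [9] are imposed with large enough constants.

## 4. An estimator attaining the bound

We first construct a function $\psi_0$ which works for $G$ near $G_0$.

Let $\lambda(y)$ be the average of $\ell$ over $[y-\rho^2,y+\rho^2]$. Fix $\beta=\max\{1,(2q+1)/k^2\}$, and let $\chi$ be the odd function with $\chi(u)=1-(1-\beta u^2)_+^2$ for $u\ge0$. Define

$$s_0(y)=-k\chi(\rho y),\qquad Tf(y)=\sum_jf(\rho_jy),$$

$$s=\sum_{i=0}^N(-T)^i(s_0-Tm),\qquad \psi_0=\lambda+s.\tag{4.1}$$

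The series approximately inverts (2.1), so that $h$ is close to the redescending function $\ell+s_0$. The function $\psi_0$ is odd and bounded, with a bounded Lipschitz derivative.

Put $\tau(u)=\min(|u|,1)$. The function $s$ is odd, $|s|\le C$, $|s'|\le C\rho$, and $s'$ has Lipschitz constant at most $C\rho^2$. It follows that

$$\begin{aligned}|s'(x+z)-s'(x)|&\le C\rho\,\tau(\rho z),\\ |s(x+z)-s(x)-s(z)|&\le C\tau(\rho x)\tau(\rho z).\end{aligned}\tag{4.2}$$

In the next three lemmas, $\psi=\psi_0$, $\rho\to0$, and $G\in\mathscr F_{p,c}$ tends weakly to $G_0$. Thus $\kappa=\sup_y|G(y)-G_0(y)|\to0$. Write $J=J_G$ and

$$\Delta=E\tau(\rho Y)^2,\qquad \eta=(\kappa+\Delta)^{1/8},\qquad \pi=\Delta/\eta^2.$$

Then $\Delta\to0$, and the normal component of $G$ gives $\rho^2\le C\Delta$. Any sum of distinct $U_j$ exceeds $\eta/2$ in absolute value with probability at most $C\pi$. Moreover,

$$\pi(\kappa+\Delta^{1/2}+\pi)=o(\Delta).\tag{4.3}$$

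**LEMMA 4.1.** $R\le E\Lambda(Y)+o(\Delta)$.

PROOF. Take $\ell'$ to be the indicator of $(-k,k)$. Let $D(y,u)=\ell'(y)u$ for $|u|\le\eta$, and $D(y,u)=\ell(y+u)-\ell(y)$ otherwise. Consider

$$\ell(X_0)-\ell(Y_0)-\sum_jD(Y_0,U_j).$$

If no $|U_j|$ exceeds $\eta$, this is bounded by $C\sum\tau(U_j)$, and it vanishes unless $Y_0$ is within $2q\eta$ of $\pm k$. If only $|U_j|$ exceeds $\eta$, it is bounded by $C\sum_{l\ne j}\tau(U_l)$. In every case it is bounded by $C$. Its second moment is therefore at most

$$C\{(\eta+\kappa)\Delta+\pi\Delta+\pi^2\}=o(\Delta).$$

By (4.2), $s(X_0)-s(Y_0)-\sum s(U_j)$ has second moment $O(\Delta^2)$. Also $|\lambda-\ell|\le\rho^2$. So, up to an additive function and an error with second moment $o(\Delta)$, $\Psi$ equals

$$\sum_i\sum_j\zeta(Y_i,\rho_jY_{i+j}),\qquad \zeta(y,u)=D(y,u)-ED(Y,u).$$

Here $|\zeta(y,u)|\le C\tau(u)$.

Two distinct summands are orthogonal unless they have the same first site or use the same two sites in reverse order. In either case their second arguments are independent. The part of their product where both second arguments lie in $[-\eta,\eta]$ has mean zero by symmetry. The rest has mean $O(\pi\Delta^{1/2})=o(\Delta)$.

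Finally, $E\zeta(Y,u)^2-v(u)$ is $o(u^2)$ uniformly for $|u|\le\eta$. For $|u|>\eta$ it is $O(\kappa)$, because $D(\cdot,u)$ and its square have uniformly bounded variation. Hence $E\zeta(Y_0,U_j)^2=Ev(U_j)+o(\Delta)$. Apply (2.2). ∎

**LEMMA 4.2.** *With $w=2s_0'-2\ell s_0-s_0^2$, we have $J(h)\ge I+Ew(Y)-o(\Delta)$.*

PROOF. Put $W^*=W1\{|W|\le\eta\}$ and

$$\bar\ell(y)=E\lambda(y+W),\quad \ell_1(y)=E\lambda(y+W^*),\quad \ell_2=\bar\ell-\ell_1,\quad S=\varepsilon\int\ell_1'\,dH\ge0.$$

The gain $S$ will absorb the errors caused by contamination near the corners of $\ell$. Both $\ell_1-\ell$ and $\bar\ell-\ell$ are uniformly $O(\Delta^{1/2})$.

*The main term.* Since $W^*$ is symmetric, $\ell_1-\ell$ is supported within $2\eta$ of $\pm k$ and is bounded by $2\eta$. Also $\int|\ell_1-\ell|\,dy\le C(EW^{*2}+\rho^4)\le C\Delta$. The identity $J_\Phi(f)=1-E_\Phi(f(Y)-Y)^2$ then gives $J_\Phi(\ell_1)=J_\Phi(\ell)+O(\eta\Delta)$. As $|\ell_1|\le k$ and $I=(1-\varepsilon)J_\Phi(\ell)-\varepsilon k^2$,

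$$J(\ell_1)\ge I+2S-o(\Delta).$$

The functions $\ell_2$ and $\ell_2'$ have supremum and variation $O(\pi)$, and $E_0(\ell_2'-\ell\ell_2)=0$. By (4.3),

$$J(\bar\ell)-J(\ell_1)=E(2\ell_2'-2\ell_1\ell_2-\ell_2^2)=o(\Delta).$$

Since $E|s_0(Y)|\le C\Delta$, we conclude that

$$J(\bar\ell+s_0)\ge I+2S+Ew-o(\Delta).\tag{4.4}$$

*The errors.* Let $m_j(u)=E\lambda(Z_j+u)$. By (2.1), $h-\bar\ell-s_0$ is the sum of

$$\begin{aligned}e_1(y)&=Es(y+W)-s(y),& e_2(y)&=\sum_j\{Es(Z_j+\rho_jy)-s(\rho_jy)\},\\ e_3&=s+Ts+Tm-s_0,& e_4(y)&=\sum_j(m_j-m)(\rho_jy).\end{aligned}$$

All these functions are uniformly bounded. In view of (4.4), it suffices to show that $E(|e_i|+|e_i'|)=o(\Delta+S)$ for each $i$.

We have $Es(W)=Es(Z_j)=0$. Also $E\tau(\rho Y)+E\tau(\rho Z_j)\le C\Delta^{1/2}$ and $E\tau(\rho U_j)\le\rho\Delta^{1/2}+\Delta\le C\Delta$. So (4.2) gives the bound $C\Delta^{3/2}$ for $e_1$ and $e_2$.

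The series telescopes to $e_3=-(-T)^{N+1}(s_0-Tm)$. Hence $|e_3(y)|\le C\tau(\rho^{N+2}y)$ and $|e_3'|\le C\rho^{N+2}$. By the moment bound, their expectations are $O(\rho^{(N+2)\min(p,1)})=o(\rho^2)$.

For $e_4$ we must bound the expectation of $|m_j-m|+\rho|m_j'-m'|$ at $U_j$. This function is uniformly $O(\kappa+\Delta^{1/2})$, so the event $|U_j|>\eta/2$ contributes $o(\Delta)$.

For $|u|\le\eta/2$, split $m_j$ according to the two components of the law of $Y_0$. The normal part is odd and has derivative $I+O(u^2+\Delta)$, because

$$(1-\varepsilon)\{\Phi(k-x)-\Phi(-k-x)\}=I+O(\tau(x)^2).$$

Likewise $m$ is odd and $m'(u)=I+O(u^2)$. The remaining part of $m_j$ is the odd function

$$n_j(u)=\varepsilon\int E\lambda(y+W-U_j+u)\,dH(y).$$

On any interval of length at most $\eta$, the maximum of $\lambda'$ is attained at an endpoint. Therefore

$$|\lambda(x+u)-\lambda(x-u)|\le2|u|\{\lambda'(x+u)+\lambda'(x-u)\},$$

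and so $|n_j(u)|\le2|u|n_j'(u)$. Apart from $O(\eta\Delta)$, the remaining contribution is thus at most

$$\varepsilon\int E\big[(2|U_j|+\rho)\,1\{|U_j|\le\eta/2\}\,\lambda'(y+W)\big]\,dH(y).$$

The event $|W|\le\eta$ contributes at most $(\eta+\rho)S$. On its complement the integrand vanishes unless $|W-U_j|>\eta/2$, an event independent of $U_j$. That part is $O(\pi\Delta^{1/2})=o(\Delta)$. ∎

**LEMMA 4.3.** $Q(\psi_0,G)\ge I-\Gamma-o(\omega)$.

PROOF. By (2.3) and the last two lemmas,

$$Q\ge I+E\{w(Y)-\Lambda(Y)-o(1)\tau(\rho Y)^2\}.\tag{4.5}$$

Fix a small $\gamma>0$, and then a large $M\ge k$.

Uniformly on $|y|\le M$, we have $\rho^{-2}w\to2(f'-\ell f)$, where $f(y)=-2k\beta y|y|$. This limit has mean zero under $G_0$. On the same interval, $\Lambda(y)=I(1-I)y^2\sum\rho_j^2+o(\rho^2)$. If $M$ is large enough, this interval eventually contributes at least $-K-\gamma\rho^2$ to (4.5).

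For $|y|>M$,

$$w(y)=k^2(2\chi-\chi^2)(\rho|y|)-2k\rho\chi'(\rho y)\ge k^2\min(\beta\rho^2y^2,1)-C\tau(\rho y)^2/M.$$

So for large $M$ the integrand is eventually at least

$$k^2\min(\beta\rho^2y^2,1)-\gamma\tau(\rho y)^2-\Lambda(y).$$

If $\beta\rho^2y^2\le1$, this is nonnegative by the choice of $\beta$. Otherwise it is at least $-L_\gamma|y|^p$. Weak convergence gives $E|Y|^p1\{|Y|>M\}\le c-\mu_p+\gamma$ eventually, again for large $M$. Lemma 2.1 now yields $Q\ge I-\Gamma-C\gamma\omega$, and $\gamma$ is arbitrary. ∎

PROOF OF THE UPPER BOUND IN THEOREM 1.1. Fix $\gamma>0$. By Lemma 4.3, there is a weakly open neighborhood $\mathscr N$ of $G_0$ such that, for all small $\rho$,

$$Q(\psi_0,G)\ge I-\Gamma-\gamma\omega\qquad(G\in\mathscr N\cap\mathscr F_{p,c}).\tag{4.6}$$

Outside $\mathscr N$ there is information to spare. By Huber's theorem ([4], Theorem 4.2), the supremum of $J_G(f)$ over smooth compactly supported $f$ equals $\int g'^2/g$ if $G$ has an absolutely continuous density, and is infinite otherwise. When it is finite and $G\in\mathscr F$,

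$$\int g'^2/g=J_G(\ell)+\int(g'/g+\ell)^2g,\qquad J_G(\ell)\ge I.$$

So it exceeds $I$ unless $G=G_0$. By symmetry and concavity, odd $f$ suffice. The set $\mathscr F_{p,c}\setminus\mathscr N$ is weakly compact. Hence there are $\gamma_1>0$ and finitely many odd, smooth, compactly supported functions $\psi_l$, $l\ge1$, such that $\max_lJ_G(\psi_l)\ge I+3\gamma_1$ on this set.

Let $F$ be the law of $X_0$. Define

$$t_l=(J_F(\psi_l)-I-\gamma_1)_+\quad(l\ge1),\qquad t_0=\Big(I+2\gamma_1-\max_{l\ge1}J_F(\psi_l)\Big)_+,$$

$$\psi_F=\sum_{l\ge0}t_l\psi_l\Big/\sum_{l\ge0}t_l.\tag{4.7}$$

The denominator is always positive. By tightness, for $l\ge1$ both $J_F(\psi_l)$ and $Q(\psi_l,G)$ are eventually within $\gamma_1/2$ of $J_G(\psi_l)$, uniformly on $\mathscr F_{p,c}$. Thus $t_l>0$ implies $Q(\psi_l,G)\ge I$ for $l\ge1$, and $t_0>0$ implies $G\in\mathscr N$. Since $Q$ is concave in $\psi$, the bound (4.6) holds for $\psi_F$ on all of $\mathscr F_{p,c}$. In particular $E_F\psi_F'>0$.

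The appendix gives one estimator whose influence curve at each $G$ is $\psi_F/E_F\psi_F'$. By (2.3), its asymptotic variance is at most

$$\frac{d^2}{Q(\psi_F,G)}\le\frac{d^2}{I-\Gamma-\gamma\omega}.$$

As $\gamma$ is arbitrary, (1.3) follows. ∎

## 5. Contamination without a moment bound

When $\varepsilon<\varepsilon^*$, the series (4.1) makes distant outliers unprofitable in the three-term model. Its terms double in size, however, and it is the moment bound which allows the series to stop. The next construction places outliers at every scale $|a|^{-i}$, with probabilities proportional to $2^{-i}$.

PROOF OF THEOREM 1.2. Suppose the assertion fails along a sequence $a\to0$. Choose $\delta\to0$ so slowly that there are estimators with $d^2/\sigma^2\ge I-o(\delta)$ uniformly on $\mathscr F$.

Put $c_0=m(1)^2/(4e^{k+1})>0$. Let $Z$ be a $G_0$ variable multiplied by a constant greater than 1, so large that

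$$Em(Z)^2>k^2-c_0/2.\tag{5.1}$$

Let $\xi$ be the mixture of the laws of $a^{-i}Z$, $i\ge1$, with weights $2^{-i}$. Define

$$g=g^\delta*\sum_{l\ge0}\delta^l\xi^{*l},\qquad\text{so that}\qquad g=g^\delta+\delta b,\quad b=g*\xi.\tag{5.2}$$

Then $G\in\mathscr F$, $|g'|\le(k+1)g$ eventually, and $|b'|\le k\rho b$. Lemma 2.2 supplies $\psi$ with $Q(\psi,G)\ge I-o(\delta)$. Put $A^2=\int h^2b$. By (2.2) and (3.2),

$$Q\le I+\delta(k^2+2k\rho A-A^2)-\int(h-\ell^\delta)^2g^\delta-R+O(\delta^2).\tag{5.3}$$

It follows that $A=O(1)$, and then that $E(h-\ell)^2(Y)\to0$. We now bound $A$ and $R$ from below.

Let $M(x)=E\psi(X_0+x)$ and $M_1(x)=Eh(Y+x)$. By (2.1),

$$M_1(x)=M(x)+2M(ax).\tag{5.4}$$

The Lipschitz bound on $\log g$ shows that $M_1\to m$ locally uniformly and that $|M_1(x)|\le C|x|$ for $|x|\le1$. It also gives $M(x)=O(|x|)$ at zero for each fixed $\psi$. Iterating (5.4) toward zero, for $|a|<1/2$, we get $M(x)=\sum_{i\ge0}(-2)^iM_1(a^ix)$. Hence $M\to m$ locally uniformly.

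Next iterate (5.4) toward infinity. Put

$$A_i^2=EM(a^{-i}Z)^2,\qquad B_i^2=EM_1(a^{-i}Z)^2.$$

Jensen's inequality gives $\sum_{i\ge1}2^{-i}B_i^2\le A^2$. By (5.2), the marginal law satisfies $F\ge\delta F*\xi$, so $\sum_{i\ge1}2^{-i}A_i^2<\infty$. From (5.4), $2A_{i-1}\le A_i+B_i$. Telescoping and Schwarz's inequality yield

$$2^{-i}A_i\le\sum_{l>i}2^{-l}B_l\le A\qquad(i\ge0).$$

Thus $A_1$ and $A_2$ are bounded, and Fatou's lemma gives

$$A^2\ge A_0^2\ge Em(Z)^2-o(1).\tag{5.5}$$

For $R$, use the Hoeffding component

$$h_{01}(y,y')=E(\Psi\mid Y_0=y,Y_1=y')-h(y)-h(y'),$$

which satisfies $Eh_{01}^2(Y_0,Y_1)\le R$. Only $X_0$ and $X_1$ involve both sites. Therefore

$$\begin{aligned}Eh_{01}(Y_0+1,Y_1+z)={}&\{M(az+1)-M(az)\}+\{M(z+a)-M(z)\}\\&-M(1)-M(a).\end{aligned}$$

Average over $z=a^{-2}Z$. The logarithmic derivatives of the densities of $a^{-1}Z$ and $a^{-2}Z$ are bounded by $k\rho$. So the two braces have means $O(\rho A_1)$ and $O(\rho A_2)$, and the average tends to $-m(1)$.

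By (5.2), the law of $(Y_0+1,Y_1+a^{-2}Z)$ has density at most $4e^{k+1}/\delta$ relative to $G\times G$. Consequently $R\ge(c_0-o(1))\delta$. Inserting this, (5.1) and (5.5) in (5.3) gives $Q\le I-c_0\delta/2+o(\delta)$, a contradiction. ∎

## APPENDIX

Here the coefficients are fixed and small, $\theta=0$, and $n\to\infty$. Let $\tilde\theta$ be the sample median. Let $\hat\psi$ be (4.7) with $F$ replaced by the empirical law of the $X_i-\tilde\theta$. Put

$$\hat\theta=\tilde\theta+\frac{\sum\hat\psi(X_i-\tilde\theta)}{\sum\hat\psi'(X_i-\tilde\theta)},$$

with $\hat\theta=\tilde\theta$ if the denominator vanishes. This estimator is translation equivariant.

**LEMMA A.1.** *At every $G\in\mathscr F_{p,c}$, the estimator $\hat\theta$ has influence curve $\psi_F/E_F\psi_F'$.*

PROOF. The law $F$ is symmetric and dominates a positive multiple of a centered normal law. Chebyshev's inequality for $2q$-dependent indicators therefore gives $\tilde\theta=O_P(n^{-1/2})$.

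Each $\psi_l$ and each $\psi_l'$ is bounded and Lipschitz. Hence the empirical weights converge in probability to the $t_l$, and $n^{-1}\sum\hat\psi'(X_i-\tilde\theta)\to E_F\psi_F'>0$. For each $l$, Taylor's formula gives

$$n^{-1}\sum_i\psi_l(X_i-\tilde\theta)=n^{-1}\sum_i\psi_l(X_i)-\tilde\theta E_F\psi_l'+o_P(n^{-1/2}).$$

Both sides are $O_P(n^{-1/2})$, since $\psi_l$ is odd. The empirical weights may thus be replaced by their limits. The terms in $\tilde\theta$ cancel, and (1.2) follows. ∎
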